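# LOOK-AHEAD RESET RULES WHEN THE OPTIMAL VALUE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ross's look-ahead rule for the discounted reset problem has a threshold that depends on the law of the process. We ask how well one can do without knowing this law. Running costs are nonnegative, and every cycle, including the first, has the same fixed charge. For nondecreasing cost rates, the best guarantee is exactly $\rho\approx1.4777$ times the optimal cost, where $(\rho-1)^2e^{\rho}=1$. Under Ross's closure hypothesis alone the factor is at most $1+2/\sqrt e$, and with no hypothesis it is infinite. If the discount rate is also unknown, the factor lies between $2$ and $2+2/e$ for nondecreasing cost rates, and equals $2$ for rates that are constant until failure.

## 1. INTRODUCTION

Let $X=(X_t,\,t\ge0)$, with law $P$, describe a machine from the moment of its installation. Its cost rate $r(t)=c(X_t)$ is right continuous with values in $[0,\infty]$. At any time we may reset, that is, install an independent copy. Each machine costs $R>0$.

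A *policy* $\pi$ chooses the age $\tau_n\in[0,\infty]$ at which the $n$th machine is replaced. It may use the observations made so far and independent randomization. With $T_n=\tau_1+\dots+\tau_n$ and discount rate $\lambda>0$, its cost is

$$J(\pi,P)=E\sum_{n\ge1}e^{-\lambda T_{n-1}}\Big[R+\int_0^{\tau_n}e^{-\lambda t}r_n(t)\,dt\Big].\tag{1}$$

We consider laws for which $W=W(P)=\inf_\pi J(\pi,P)$ is finite. This is criterion (14) of Ross [9] with $f\equiv-R$, written as a cost and with the first machine paid for. In his notation $W=R-V$.

Call $P$ *closed* if, almost surely, $r$ never leaves $[\lambda W,\infty]$ after entering it. Call $P$ *monotone* if $r$ is nondecreasing. Monotone laws are closed, and include Ross's Example 5, where $X$ is any counting process and $c$ is nondecreasing.

Ross's Theorem 4.2 shows that for a closed law it is optimal to reset as soon as $r\ge\lambda W$. He observes that this mainly gives the form of the optimal rule, because the optimal value is generally unknown. We determine how much of the theorem survives for a policy that may not depend on $P$.

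Section 2 gives a single policy with $J\le\rho W$ for all monotone laws, and a weaker bound for closed laws. Section 3 shows that $\rho$ cannot be lowered, even within Ross's Example 5, and applies this to search from an unknown distribution. Section 4 treats policies that may not depend on $\lambda$ either. Earlier work is discussed alongside the results.

## 2. A RISING THRESHOLD RULE

We first replace discounting by killing. Let $\xi_1,\xi_2,\dots$ be independent exponential variables of rate $\lambda$, independent of everything else. Put

$$Y_n=r_n(\xi_n)/\lambda,\qquad A_n=\{\xi_n<\tau_n\},\qquad \nu=\inf\{n:A_n\text{ occurs}\}.$$

The $Y_n$ are independent copies of a variable $Y$. Since $W<\infty$, we have $P(Y<\infty)>0$, so there is a unique $z$ with $E(z-Y)^+=R$.

**Lemma 2.1:**

(i) $J=E[R\nu+Y_\nu]$, read as infinite when $E\nu=\infty$.

(ii) If $E\nu<\infty$, then

$$J=z+E\sum_{n<\nu}(z-Y_n)^++E(Y_\nu-z)^+.\tag{2}$$

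(iii) If $P$ is closed, then $W=z$.

**Proof:**

Condition on the machines and the randomization. Then $\{\nu\ge n\}$ has probability $e^{-\lambda T_{n-1}}$, and $Y_n1_{\{\nu=n\}}$ has mean $e^{-\lambda T_{n-1}}\int_0^{\tau_n}e^{-\lambda t}r_n(t)dt$. Summing gives (i).

The event $\{\nu\ge n\}$ is independent of $Y_n$, so $RE\nu=E\sum_{n\le\nu}(z-Y_n)^+$. Together with $(z-y)^++y=z+(y-z)^+$, this gives (ii). In particular $W\ge z$, and so $P(Y<W)>0$.

If $P$ is closed, the policy that resets when $r\ge\lambda W$ has $A_n=\{Y_n<W\}$ a.s. Its cost is $(R+E[Y;Y<W])/P(Y<W)$. This is at least $W$, so $E(W-Y)^+\le R$ and $W\le z$.

Q.E.D.

**Remark:**

The lemma is not new in substance. The number $z$ is a reservation price as in Weitzman [11], and (2) is a form of the accounting used by Kleinberg, Waggoner and Weyl [5].

For a closed law, write $p=P(Y<W)$ and $\mu=E[Y\mid Y<W]$. Then

$$W=\mu+R/p,\tag{3}$$

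and the two terms are the running cost and the purchase cost of Ross's rule.

For $x>0$, let $\pi_x$ be the policy

$$\tau_n=\inf\{t\ge0: r_n(t)>\lambda nR/x\}.$$

Put $\varphi(x)=e^{-1-x}/x$. Let $x^*\approx0.47767$ be the root of $\varphi(x)=x$, and let $\rho=1+x^*$.

**Theorem 2.2:**

(i) If $P$ is monotone, then
$$J(\pi_x,P)\le(1+x)\mu+(1+\varphi(x))R/p.$$
In particular $J(\pi_{x^*},P)\le\rho W$.

(ii) If $P$ is closed, then $J(\pi_x,P)\le\big(1+x+\frac1{ex}\big)W$. At $x=e^{-1/2}$ the factor is $1+2/\sqrt e<2.214$.

**Proof:**

Choose units with $R=1$. Let $\theta_n=n/x$ and $q=1-p$, and let $m$ be the first $n$ with $\theta_n\ge W$. The events $A_n$ are independent, and $Y_n\le\theta_n$ on $A_n$. For $n\ge m$, closure gives $\{Y_n<W\}\subset A_n$ a.s. Hence $E\nu<\infty$. By (2), $J=W+D_1+D_2$, where

$$D_1=E\sum_{n<\nu}(W-Y_n)^+\le\sum_{n<m}E[(W-Y_n)^+;A_n^c],\qquad D_2=E(Y_\nu-W)^+.\tag{4}$$

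Let $S_n=P(\nu\ge n)$. We claim that

$$D_2\le\sup_{n\ge m}\,S_m\,q^{\,n-m+1}(\theta_n-W).\tag{5}$$

If $q=0$, then $D_2=0$. Otherwise, for $n\ge m$ put $\alpha_n=P(A_n,\,Y_n\ge W)$ and $u_n=S_n/q^{n-m}$. Since $S_{n+1}=S_n(q-\alpha_n)$, we have $S_n\alpha_n=(u_n-u_{n+1})q^{n-m+1}$. Therefore

$$D_2\le\sum_{n\ge m}S_n\alpha_n(\theta_n-W)=\sum_{n\ge m}(u_n-u_{n+1})\,q^{n-m+1}(\theta_n-W).$$

The weights $u_n-u_{n+1}$ are nonnegative and sum to at most $S_m$. This proves (5).

For (ii), note that $m-1<xW$. Each summand on the right of (4) is at most $1$, so $D_1\le xW$. Also $n-m+1\ge x(\theta_n-W)$, so (5) and (3) give

$$D_2\le\sup_{v\ge0}ve^{-pxv}=\frac1{exp}\le\frac W{ex}.$$

For (i), monotonicity gives $A_n=\{Y_n\le\theta_n\}$ a.s. At most $xY$ of the thresholds lie strictly below $Y$. By concavity of $y(W-y)$ and by (3),

$$D_1\le xE[Y(W-Y);\,Y<W]\le xp\mu(W-\mu)=x\mu.$$

Next let $g_k=P(Y<W,\ Y\le\theta_k)$. For $n\ge m$ we have $S_mq^{n-m+1}=\prod_{k\le n}(1-g_k)$. The same count of thresholds gives

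$$\sum_{k\le n}g_k\ge E[n-xY;\,Y<W]=px(\theta_n-\mu)=px(\theta_n-W)+x.$$

Hence (5) yields $D_2\le e^{-x}\sup_{v\ge0}ve^{-pxv}=\varphi(x)/p$.

Q.E.D.

Thus $\pi_{x^*}$ replaces the unknown $W$ in Ross's rule by about $2.0935$ times the amount spent on machines so far. It uses no estimate of the law. We show next that no method of estimation improves its guarantee.

## 3. LOWER BOUNDS

Fix $y>0$. Under the law $Q_p$, a machine is *sound* ($r\equiv0$) with probability $p$, and otherwise *defective* ($r\equiv\lambda y$). Clearly $W(Q_0)=R+y$ and $W(Q_p)\le R/p$.

**Lemma 3.1:**

Let $x>0$, and suppose that $p=(1+1/x)R/y<1$. Every policy satisfies at least one of

$$J(\pi,Q_0)\ge(1+x)y,\qquad J(\pi,Q_p)\ge\frac Rp\Big[1+\frac{(1-p)^{(1+x)/p}}x\Big].\tag{6}$$

As $y\to\infty$, the bracket tends to $1+\varphi(x)$.

**Proof:**

Let $M$ be the value of $\nu$ when every machine is defective. It depends only on the randomization and the $\xi_n$, and $J(\pi,Q_0)=R\,EM+y$. If the first inequality fails, then $EM<xy/R=(1+x)/p$.

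Under $Q_p$, let $G$ be the index of the first sound machine. It is geometric and independent of $M$. Until that machine is installed, the policy acts as it does when all machines are defective. So if $M<G$, then $\nu=M$ and $Y_\nu=y$. Otherwise $\nu\ge G$. Hence

$$J(\pi,Q_p)\ge R\,E\min(M,G)+yP(M<G)=\frac Rp+\Big(y-\frac Rp\Big)E(1-p)^M.$$

Here $y-R/p=R/(px)$, and $E(1-p)^M\ge(1-p)^{EM}$ by Jensen's inequality.

Q.E.D.

**Theorem 3.2:**

Fix $R,\lambda>0$ and any nondecreasing, unbounded $c:\{0,1,\dots\}\to[0,\infty)$. Let $P$ range over counting processes that start at $0$ and have unit jumps. Then

$$\min_\pi\ \sup_P\ \frac{J(\pi,P)}{W(P)}=\rho.$$

Moreover, $\sup_P[J(\pi,P)-\rho'W(P)]=\infty$ for every policy $\pi$ and every $\rho'<\rho$.

**Proof:**

By Theorem 2.2 it suffices to prove the last assertion, and we may take $\rho'>0$. For a large integer $k$, put $y=c(k)/\lambda$ and $\delta=1/(kc(k))$. Under $P_p$, a machine has no events with probability $p$. Otherwise it has exactly $k$ events, at ages $\delta/k,2\delta/k,\dots,\delta$.

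Never resetting shows that $W(P_0)\le R+y$. Resetting at each machine's first event shows that $W(P_p)\le R/p+c(0)/\lambda$.

The type of a machine determines its counting path. So $\pi$ defines a policy $\pi'$ for the laws $Q_p$ with the same reset times. A machine's running cost under $Q_p$ exceeds that under $P_p$ by at most $\delta c(k)=1/k$. Thus

$$J(\pi',Q_p)\le\Big(1+\frac1{kR}\Big)J(\pi,P_p)\qquad\text{for all }p.$$

Apply Lemma 3.1 to $\pi'$ with $x=x^*$, and let $k\to\infty$. For each $k$, one of $P_0,P_p$ has $J\ge(\rho-o(1))B$ and $W\le(1+o(1))B$, where $B$ is $y$ or $R/p$ respectively. Both values of $B$ tend to infinity.

Q.E.D.

**Remark:**

If the first machine is free, as in [9], the last assertion still excludes every factor below $\rho$. The upper bound then reads $J-R\le\rho(W-R)+x^*R$.

**Corollary 3.3:**

Fix $R$ and the defective cost rate $\lambda y$, and let $\lambda\to0$. If policies $\pi^\lambda$ satisfy $J(\pi^\lambda,Q_0)/W(Q_0)\to1$, then

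$$\sup_p J(\pi^\lambda,Q_p)/W(Q_p)\to\infty.$$

**Proof:**

For each $x>0$, the first inequality in (6) eventually fails. The lower limit of the supremum is therefore at least $1+\varphi(x)$. Let $x\to0$.

Q.E.D.

**Remark:**

Work on replacement and renewal problems with an unknown law has mostly sought asymptotic optimality or rates of convergence; see Frees and Ruppert [3], Neely [8], and Moradi et al. [7]. In the present model, asymptotic optimality at even one deterministic law rules out a bounded worst-case ratio.

The ratio in Theorem 3.2 is the prior-independent criterion studied by Hartline, Johnsen and Shah [4], who give an approximation scheme for it in finite-horizon ski rental.

**Example 1:**

A buyer pays $R$ for each of a sequence of iid nonnegative price quotations $Y_n$, and must eventually buy. When the distribution is known, the least expected total cost is $z$, with or without recall of earlier quotations.

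Take $r_n\equiv\lambda Y_n$ in Theorem 2.2. Then accepting the first $Y_n\le nR/x^*$ costs at most $\rho z$ for every distribution. The proof of Lemma 3.1 also applies with recall, if $M$ denotes the number of quotations bought when all of them equal $y$. Hence the best distribution-free factor is exactly $\rho$, with or without recall.

The closest earlier bound we know is $e/(e-1)\approx1.582$, from ski rental with a varying purchase price (Chawla et al. [1]). It holds for arbitrary price sequences, but needs recall. Schlag and Zapechelnyuk [10] find sharp ratios in a different search model, with discounted rewards, recall, and a guarantee after every history. Their worst cases are also two-point laws.

**Example 2:**

Without closure, no finite factor is possible. Let $R=\lambda=1$. Each machine shows at installation a label uniform on $\{1,\dots,k\}$, and has cost rate $k^2$. Under $P^j$, the rate of a machine labelled $j$ drops permanently to $0$ at age $1/k$. Resetting until label $j$ appears gives $W(P^j)\le2k$.

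Run any policy as if no rate ever dropped. By time $1/2$, at most $k/2$ machines reach age $1/k$. An independent uniform $j$ avoids their labels with probability at least $1/2$, and then the run under $P^j$ is the same up to time $1/2$. So some $j$ has $J(\pi,P^j)\ge k^2(1-e^{-1/2})/2$, and the ratio is unbounded in $k$.

An unbounded loss from not knowing the law is familiar from the restart problem of Luby, Sinclair and Zuckerman [6]. Theorem 2.2(ii) shows that Ross's hypothesis prevents it.

## 4. AN UNKNOWN DISCOUNT RATE

We now seek one policy for all monotone laws and all $\lambda$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent Poisson process of rate $1$. Define $\hat\pi$ by

$$T_n=\inf\{t\ge T_{n-1}:\ t\,r_n(t-T_{n-1})>R\,\Gamma_n\}.\tag{7}$$

This rule is unaffected by a change in the unit of time or money. We therefore take $R=\lambda=1$ in the next two lemmas. The first says that a machine's expected running cost is at most the expected cost of the reset that ends it.

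**Lemma 4.1:**

If $P$ is monotone, then under $\hat\pi$, for every $n$,

$$E\int_{T_{n-1}}^{T_n}e^{-t}r_n(t-T_{n-1})\,dt\le Ee^{-T_n}.\tag{8}$$

**Proof:**

First suppose that every path is continuously differentiable, with $r(0)=0$ and $r'>0$. A machine installed at time $t$, with $b>0$ in place of $\Gamma_n$, is then replaced at $f(t)=t+a$, where $(t+a)r(a)=b$. Implicit differentiation gives

$$r(a)\frac{\partial a}{\partial b}=\kappa,\qquad f'(t)=1-\kappa,\qquad \kappa=\frac{r(a)}{r(a)+(t+a)r'(a)}\in(0,1).\tag{9}$$

Fix $n$ paths and $s>0$. Give the paths distinct marks $b_1,\dots,b_n\in(0,s]$, and run them from time $0$ in increasing order of marks. Machine $j$ starts at $t_j$ and runs for time $a_j$. Let $\Psi_j$ be the composition of the maps $f$ of the later machines, and let $T$ be the final time. Define

$$U_j=\int_0^{a_j}r_j(a)\,e^{-\Psi_j(t_j+a)}\,\Psi_j'(t_j+a)\,da.$$

Then $0\le U_j\le b_j$. When $b_j=s$, machine $j$ is last and $U_j$ is its discounted running cost.

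While the order is unchanged, $t_j$ and $\Psi_j$ do not depend on $b_j$. So (9) gives

$$\sum_j\frac{\partial U_j}{\partial b_j}=e^{-T}\sum_j\kappa_j\prod_{i:\,b_i>b_j}(1-\kappa_i)=e^{-T}\Big[1-\prod_i(1-\kappa_i)\Big]\le e^{-T}.\tag{10}$$

Let $\Delta_{ij}$ be the jump of $U_i$ as $b_i$ increases through $b_j=b$. We claim that $\Delta_{ij}+\Delta_{ji}\le0$, when both are evaluated at the same $b$ and the same remaining marks.

Let $t$ be the time at which the pair starts, and let $f_i,f_j$ be their maps at mark $b$. Let $\Psi$ be the composition of the maps after the pair, and put $\omega=e^{-\Psi}\Psi'\ge0$. When $i$ runs second,

$$U_i=\int_{f_j(t)}^{f_i(f_j(t))}r_i(u-f_j(t))\,\omega(u)\,du.$$

When $i$ runs first, substitute $u=f_j(t+a)$. By (9), $a\ge u-f_j(t)$, so

$$U_i\ge\int_{f_j(t)}^{f_j(f_i(t))}r_i(u-f_j(t))\,\omega(u)\,du.$$

Now $r_i(u-f_j(t))$ is at most $b/u$ for $u\le f_i(f_j(t))$, and at least $b/u$ for larger $u$. Whichever limit of integration is greater, we obtain

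$$\Delta_{ij}\le\int_{f_j(f_i(t))}^{f_i(f_j(t))}\frac bu\,\omega(u)\,du.$$

Exchanging $i$ and $j$ reverses the sign of the right side, which proves the claim.

Write $U_j|_{b_j=s}$ as the integral of $\partial U_j/\partial b_j$ over $(0,s)$ plus its jumps. Integrate over the other marks and sum over $j$. The claim and (10) give

$$\sum_j\int_{(0,s)^{n-1}}U_j|_{b_j=s}\ \le\ \int_{(0,s)^n}e^{-T}.$$

Take expectations over the iid paths, multiply by $e^{-s}/n!$, and integrate over $s>0$. The first $k$ Poisson points have density $e^{-b_k}$ on $0<b_1<\dots<b_k$. Taking $k=n$ on the left and $k=n+1$ on the right yields (8).

For general paths, extend $\min(r,k)$ by zero to negative ages. Convolve it with a smooth probability density supported on $[0,1/k]$, and add $a/k$ at age $a$. The resulting paths satisfy the initial assumptions, and converge to $r$ at every positive continuity point.

The function $t\,r_n(t-T_{n-1})$ is strictly below $\Gamma_n$ on $(T_{n-1},T_n)$ and strictly above it after $T_n$. By induction on $n$, the approximating reset times therefore converge to $T_n$ in $[0,\infty]$. Fatou's lemma on the left of (8) and bounded convergence on the right finish the proof.

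Q.E.D.

Say that $r$ is *constant until failure* if it keeps its random initial value up to a random age, possibly infinite, and equals $\infty$ from then on.

**Lemma 4.2:**

Let $K=\sum_{n\ge0}Ee^{-T_n}$ be the purchase cost of $\hat\pi$. If $P$ is monotone, then $K\le(1+1/e)W$. If $r$ is constant until failure, then $K\le W$.

**Proof:**

For a path $r$, let $L=\inf\{a:r(a)\ge W\}$ and $h(a)=(e^{-a}-e^{-L})^+$. Then $Eh(0)=p$, with $p$ as in (3), and $h(0)\le1-e^{-a}+h(a)$ for every $a$. Apply this to machine $n$ at $a=\tau_n$, multiply by $e^{-T_{n-1}}$, and sum. This gives

$$pK\le1+E\sum_ne^{-T_{n-1}}h_n(\tau_n).$$

Put $T(s)=T_{n-1}$ for $\Gamma_{n-1}\le s<\Gamma_n$, with $\Gamma_0=0$. The spacings are independent exponentials of rate $1$, so

$$pK\le1+E\int_0^\infty e^{-T(s)}h(\tau(s))\,ds.\tag{11}$$

Here $h$ belongs to an independent path $r$, and $\tau(s)$ is the age at which that path is replaced when started at $T(s)$ with mark $s$.

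We bound the integral pathwise. Let $dr$ be the Stieltjes measure of $r$ on $[0,L)$, with mass $r(0)$ at $0$. Suppose that $e^{-T(s)}h(\tau)>v>0$, where $\tau=\tau(s)$. Then $\tau<L$, and right continuity in (7) gives $s\le(T(s)+\tau)r(\tau)$.

The function $e^ah(a)$ is nonincreasing. So for each $a\le\tau$ we have $h(a)>v$ and

$$T(s)+\tau\le\log\frac{e^\tau h(\tau)}v\le a+\log\frac{h(a)}v.$$

Since $r(\tau)=\int_{[0,\tau]}dr$, it follows that

$$s\le\int_{\{h(a)>v\}}\Big[a+\log\frac{h(a)}v\Big]dr(a).$$

The right side thus bounds the measure of the set of $s$ on which the integrand in (11) exceeds $v$. Integrating over $v$,

$$\int_0^\infty e^{-T(s)}h(\tau(s))\,ds\le\int h(a)\,dr(a)+\int a\,h(a)\,dr(a).$$

The first term equals $\int_0^Le^{-t}r(t)dt$, which has mean $p\mu$. The second is at most $h(0)W/e$, because $ah(a)\le ae^{-a}h(0)$ and $dr$ has mass at most $W$. It vanishes if $r$ is constant until failure. Now use (11) and (3).

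Q.E.D.

**Theorem 4.3:**

(i) For every $\lambda>0$ and every monotone $P$, $J(\hat\pi,P)\le(2+2/e)W$. If $r$ is constant until failure, then $J(\hat\pi,P)\le2W$.

(ii) Suppose a policy not depending on $\lambda$ has $J\le CW$ for all $\lambda>0$ and all laws with constant paths. Then $C\ge2$.

**Proof:**

By Lemma 4.1, the total expected running cost of $\hat\pi$ is at most $K$. So (i) follows from Lemma 4.2.

For (ii), take $R=1$ and use the laws $Q_p$ with defective cost rate $1$. Let $q=1-p$, and let $T_n$ be the reset times when all machines are defective.

Under $Q_p$ we have $J\le C/p$ for every $\lambda$. As $\lambda\to0$, the cost increases to at least $E[G+T_{G-1}]$, where $G$ is the index of the first sound machine. Hence

$$p^2\sum_{n\ge0}q^nET_n\le C-1.$$

Under $Q_0$ with $\lambda=p$, the running cost is $1/p$ and $W=1+1/p$. Hence

$$p\sum_{n\ge0}Ee^{-pT_n}\le C-1+Cp.$$

The tangent to $e^{-v}$ at $v=-n\log q\ge np$ gives $e^{-pT_n}\ge q^n(1+np-pT_n)$. Since $p\sum_nq^n(1+np)=1+q$, the two bounds imply

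$$1+q-(C-1)\le C-1+Cp.$$

Let $p\to0$.

Q.E.D.

**Remark:**

Balancing running cost against fixed cost is a standard source of the factor $2$; see Dooly, Goldman and Scott [2]. The balance in Lemma 4.1 holds only in expectation, so a rare good machine may be kept long after its running cost has passed $R$.

We have not determined two constants. For closed laws with $\lambda$ known, the best factor lies in $[\rho,\,1+2/\sqrt e]$. For general monotone laws with $\lambda$ unknown, it lies in $[2,\,2+2/e]$.

## REFERENCES

[1] Chawla, S., E. Gergatsouli, Y. Teng, C. Tzamos and R. Zhang, "Pandora's Box with Correlations: Learning and Approximation," Proc. 61st IEEE Symposium on Foundations of Computer Science, (2020).

[2] Dooly, D. R., S. A. Goldman and S. D. Scott, "On-line Analysis of the TCP Acknowledgment Delay Problem," J. ACM, Vol. 48, Pages 243-273, (2001).

[3] Frees, E. W. and D. Ruppert, "Sequential Nonparametric Age Replacement Policies," Ann. Statist., Vol. 13, Pages 650-662, (1985).

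[4] Hartline, J., A. Johnsen and A. Shah, "Subgame Optimal and Prior-Independent Online Algorithms," arXiv:2403.10451, (2024).

[5] Kleinberg, R., B. Waggoner and E. G. Weyl, "Descending Price Optimally Coordinates Search," Proc. 17th ACM Conference on Economics and Computation, (2016).

[6] Luby, M., A. Sinclair and D. Zuckerman, "Optimal Speedup of Las Vegas Algorithms," Information Processing Letters, Vol. 47, Pages 173-180, (1993).

[7] Moradi, P., J. Arts, M. Drent and C. Drent, "Risk or Replace: Efficient Asymptotics for Data-Driven Maintenance," arXiv:2606.14706, (2026).

[8] Neely, M. J., "Fast Learning for Renewal Optimization in Online Task Scheduling," arXiv:2007.09532, (2020).

[9] Ross, S. M., "Infinitesimal Look-Ahead Stopping Rules," Report ORC 69-7, Operations Research Center, University of California, Berkeley, (1969).

[10] Schlag, K. H. and A. Zapechelnyuk, "Robust Sequential Search," arXiv:2008.00502, (2020).

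[11] Weitzman, M. L., "Optimal Search for the Best Alternative," Econometrica, Vol. 47, Pages 641-654, (1979).
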